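# A Short Proof for Appointment Scheduling with Discrete Random Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Begen and Queyranne studied appointment dates for a fixed sequence of jobs with bounded, integer, random durations and linear underage and overage costs. They proved that some optimal schedule is integer. For α-monotone cost rates, they proved that the expected cost is L-convex and can be minimized in polynomial time, given an oracle for that cost. For independent durations no oracle is needed. We give a short proof of these results. The cost is affine in the appointment dates and start times, so rounding all dates with one random threshold preserves it on average. One elementary inequality for maxima then gives both L-convexity and the analysis of the algorithm. The only result used without proof is polynomial-time minimization of submodular set functions.

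*Key words:* appointment scheduling; discrete convexity; randomized rounding

*MSC subject classification:* Primary: 90B36, 90C27; secondary: 90C15

## 1. Introduction and motivation

A processor serves $n$ jobs in a fixed order, and appointment dates must be announced before the durations are known. Generous allowances leave the processor idle, while tight ones make jobs wait. For bounded integer durations and nonnegative linear costs, the main theorem of Begen and Queyranne [1, Theorems 5.1, 6.1, 6.2, 7.1–7.3] has three parts.

1. For all cost rates and every joint distribution, some optimal appointment vector is integer.
2. If the cost rates are α-monotone (Definition 6.1), the expected cost is submodular and L-convex.
3. Under the same condition, an optimal vector can be found in polynomial time with polynomially many evaluations of the expected cost. For independent durations bounded by $p_{\max}\ge2$, the total time is $O(n^9p_{\max}^2\log p_{\max})$.

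We prove all three parts from one starting point: the cost is an affine function of the appointment dates and the start times. Any linear relation among the start times of several schedules therefore passes to their costs, provided the dates satisfy it too. So does a linear inequality, when the start times have nonnegative coefficients. We need one statement of each kind.

- Start times commute with the rounding $x\mapsto\lfloor x+\theta\rfloor$. Averaging over $\theta$ gives part 1.
- Each start time is a maximum, and so satisfies a four-point exchange inequality. One substitution in this inequality gives part 2, and two more prove the algorithm of part 3 correct.

We review earlier work in §2, set up the model in §3, and derive the affine form in §4. Sections 5, 6, and 7 prove the three parts in turn. Section 8 treats a prescribed due date, and §9 concludes.

## 2. Related literature

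Begen and Queyranne [1] prove integrality by a perturbation argument that takes nine lemmas and a semicontinuity step. They prove submodularity by a case analysis of early and late jobs, and then invoke a general algorithm for L-convex minimization (Murota [8, §10.3.2]).

The simplest earlier proof that we know of is due to Ge et al. [4]. They exploit a dual network flow structure of the problem, and they extend the result to piecewise linear costs. They also work with the condition $u_{i+1}\le u_i+o_i$ that we use in §6, which is weaker than α-monotonicity. (This description rests on the abstract of [4] and on the account in Schulz and Udwani [10], not on the full text.) Our proof needs no flow formulation, no linear programming, and no theorem about L-convex functions. It works directly with the recursion that defines the schedule.

Several ingredients have precedents. Lemmas 4.1 and 4.3 are versions of elementary facts in [1], and we prove them again. The telescoping in Lemma 4.2 is standard in queueing, and Begen et al. [2] obtain ordinary convexity from a related rewriting of the cost in terms of maxima. Rounding with a common threshold underlies the Lovász extension [6] and the dependent rounding of Bertsimas et al. [3]. The maximum of the coordinates is a standard example of an L-convex function [8], and Lemma 6.1 is of the same type as the parallelogram inequalities of Moriguchi et al. [7].

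The algorithm in §7 is the known steepest descent scaling method. Lemma 7.2 is a form of the L-proximity theorem of Iwata and Shigeno (see [8]), and the iteration bound behind Lemma 7.3 is due to Kolmogorov and Shioura [5]. We claim no novelty for the algorithm or its running time. Our contribution is the short, self-contained derivation of the whole theorem.

## 3. Assumptions and notation

The durations $p_1,\dots,p_n$ are integer random variables with values in $[0,p_{\max}]$, where $p_{\max}$ is a positive integer. Their joint distribution is arbitrary unless stated otherwise. Job $i$ has an underage rate $u_i\ge0$ and an overage rate $o_i\ge0$.

For $\mathbf A\in\mathbb R^{n+1}$, the start times $S_i$ and completion times $C_i$ are defined by
$$S_1=A_1,\qquad C_i=S_i+p_i,\qquad S_{i+1}=\max\{A_{i+1},C_i\}\qquad(1\le i\le n).\tag{1}$$
Here $A_{n+1}$ is the planned end of processing. Job $i$ has tardiness $T_i=(C_i-A_{i+1})^+$ and earliness $E_i=(A_{i+1}-C_i)^+$. The realized and expected costs are
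$$F(\mathbf A\mid\mathbf p)=\sum_{i=1}^n(o_iT_i+u_iE_i),\qquad F(\mathbf A)=\mathrm E_{\mathbf p}\,F(\mathbf A\mid\mathbf p).$$

An *appointment vector* is a real vector $\mathbf A$ with $A_1=0$, and the problem is to minimize $F$ over these vectors. A *box* is a set $\{\mathbf A\in\mathbb R^{n+1}:\boldsymbol\ell\le\mathbf A\le\mathbf b\}$, where $\boldsymbol\ell\le\mathbf b$ are integer vectors with $\ell_1=b_1=0$.

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_X$ for the indicator vector of a set $X$, and $\vee,\wedge$ for the componentwise maximum and minimum. Adding $t$ to every date adds $t$ to every $S_i$ and $C_i$, so
$$F(\mathbf A+t\mathbf 1)=F(\mathbf A)\qquad(t\in\mathbb R).\tag{2}$$
Running times count arithmetic operations.

## 4. Basic properties

**Lemma 4.1 (Critical Path).** *For $1\le i\le n+1$, we have $S_i=\max_{j\le i}\{A_j+\sum_{k=j}^{i-1}p_k\}$.*

*Proof.* This holds for $i=1$. By (1), passing from $i$ to $i+1$ adds $p_i$ to every term of the maximum and appends the term $A_{i+1}$. □

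**Lemma 4.2 (Affine Form).** *Put $u_{n+1}=0$ and $c_i=o_i+u_i-u_{i+1}$. Then*
$$F(\mathbf A\mid\mathbf p)=\sum_{i=1}^n c_iS_{i+1}-u_1A_1-\sum_{i=1}^n(o_iA_{i+1}+u_ip_i).\tag{3}$$

*Proof.* By (1), $T_i=S_{i+1}-A_{i+1}$ and $E_i=S_{i+1}-S_i-p_i$. Substitute and collect terms. □

The next lemma confines the search to a box.

**Lemma 4.3 (Bounded Horizon).** *Every appointment vector can be replaced, at no greater cost, by one with all dates in $[0,np_{\max}]$.*

*Proof.* Let $k$ be the first index, if any, with $\varepsilon=A_k-(k-1)p_{\max}>0$. Then $k\ge2$, and $C_{k-1}\le(k-1)p_{\max}$ by Lemma 4.1. Lower $A_k,\dots,A_{n+1}$ by $\varepsilon$. Job $k$ starts at its appointment date both before and after this move, so $S_k,\dots,S_{n+1}$ drop by $\varepsilon$. Hence $E_{k-1}$ drops by $\varepsilon$, and no other earliness or tardiness changes. After at most $n$ moves, $A_k\le(k-1)p_{\max}$ for all $k$.

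Now raise all negative dates to $0$. Completion times are nonnegative, so no start time changes, and by (3) the cost does not increase. □

## 5. Optimality of an integer appointment vector

This section uses no condition on the cost rates beyond nonnegativity.

**Theorem 5.1 (Integrality).** *The minimum of $F$ over any box is attained at an integer vector. So is the minimum over all appointment vectors.*

*Proof.* For $0\le\theta<1$, define $\mathbf A^\theta$ by $A^\theta_i=\lfloor A_i+\theta\rfloor$. The map $x\mapsto\lfloor x+\theta\rfloor$ commutes with taking maxima and with adding integers. These are the only operations in (1), so for every realization of the durations,
$$S_i(\mathbf A^\theta)=\lfloor S_i(\mathbf A)+\theta\rfloor .$$
Now $\int_0^1\lfloor x+\theta\rfloor\,d\theta=x$ for all real $x$, and (3) is affine in the dates and start times. Integrating (3) and taking expectations gives
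$$F(\mathbf A)=\int_0^1F(\mathbf A^\theta)\,d\theta.\tag{4}$$
Thus $F(\mathbf A^\theta)\le F(\mathbf A)$ for some $\theta$.

If $\mathbf A$ lies in a box, so does $\mathbf A^\theta$. The best of the finitely many integer points of a box is therefore optimal in that box. The second claim follows from Lemma 4.3. □

## 6. L-convexity

**Definition 6.1** ([1]). The cost rates are *α-monotone* if $u_i+\alpha_i$ is nonincreasing in $i$ for some choice of numbers $\alpha_i\in[0,o_i]$.

For such rates, $u_{i+1}\le u_{i+1}+\alpha_{i+1}\le u_i+\alpha_i\le u_i+o_i$. We use only the resulting condition
$$u_{i+1}\le u_i+o_i\qquad(1\le i<n).\tag{5}$$
It says that all the coefficients $c_i$ in (3) are nonnegative.

**Definition 6.2** ([8]). A function $f:\mathbb Z^q\to\mathbb R$ is *$L^\natural$-convex* if
$$f((\mathbf x-\beta\mathbf 1)\vee\mathbf y)+f(\mathbf x\wedge(\mathbf y+\beta\mathbf 1))\le f(\mathbf x)+f(\mathbf y)\tag{6}$$
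for all $\mathbf x,\mathbf y\in\mathbb Z^q$ and all integers $\beta\ge0$. It is *submodular* if (6) holds for $\beta=0$. It is *L-convex* if it is submodular and $f(\mathbf x+\mathbf 1)-f(\mathbf x)$ is constant.

Call two vectors $\mathbf U,\mathbf V$ *similarly ordered* if $(U_j-U_k)(V_j-V_k)\ge0$ for all $j,k$. For example, applying two nondecreasing functions to the coordinates of one vector gives a similarly ordered pair.

**Lemma 6.1 (Exchange).** *Assume (5). If $\mathbf U$ and $\mathbf V$ are similarly ordered, then for every $\mathbf A\in\mathbb R^{n+1}$,*
$$F(\mathbf A+\mathbf U)+F(\mathbf A+\mathbf V)\le F(\mathbf A)+F(\mathbf A+\mathbf U+\mathbf V).$$

*Proof.* Affine functions satisfy this with equality. By (3) and (5), it suffices to prove it for one start time $S_i$ and one realization. Put $y_j=A_j+p_j+\dots+p_{i-1}$ for $j\le i$. By Lemma 4.1, we must show for all $j,k\le i$ that
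$$(y_j+U_j)+(y_k+V_k)\le\max_{m\le i}y_m+\max_{m\le i}(y_m+U_m+V_m).$$
Similar ordering gives $U_j\le U_k$ or $V_k\le V_j$. In the first case the left side is at most $y_j+(y_k+U_k+V_k)$. In the second it is at most $y_k+(y_j+U_j+V_j)$. □

**Theorem 6.1 (L-Convexity).** *Under (5), and in particular for α-monotone rates, $F$ is submodular, L-convex, and $L^\natural$-convex on $\mathbb Z^{n+1}$.*

*Proof.* Lemma 6.1 with $\mathbf A=\mathbf y$, $\mathbf U=(\mathbf x-\mathbf y-\beta\mathbf 1)\vee\mathbf 0$, and $\mathbf V=(\mathbf x-\mathbf y)\wedge\beta\mathbf 1$ is exactly (6). Equation (2) supplies the remaining condition for L-convexity. □

## 7. Algorithms

Polynomial-time solvability with a cost oracle now follows, as in [1], from a general algorithm for L-convex functions. We do not rely on that theory, because Lemma 6.1 also gives a direct proof. We use one external result.

**Submodular minimization** (Orlin [9]). *Let $g$ be a real function on the subsets of an $n$-element set, with $g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)$ for all $X,Y$. A minimizer of $g$ can be found with $O(n^5)$ evaluations of $g$ and $O(n^6)$ other operations.*

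Assume (5) until the end of the proof of Theorem 7.1. Fix a box with bounds $\boldsymbol\ell,\mathbf b$, and an integer $h\ge1$ with $b_i-\ell_i\le h$ for all $i$. In view of (2), we may let $A_1$ vary. Define
$$K=\{\mathbf A:\boldsymbol\ell\le\mathbf A-A_1\mathbf 1\le\mathbf b\},\qquad G_\delta=K\cap(\boldsymbol\ell+\delta\mathbb Z^{n+1})\quad(\delta=1,2,4,\dots).$$
Each grid $G_\delta$ contains $\boldsymbol\ell$ and is finite up to adding multiples of $\delta\mathbf 1$. Hence $F$ has a minimizer on it.

**Algorithm.**

1. Set $\mathbf A=\boldsymbol\ell$, and let $\delta$ be the smallest power of two greater than $h$.
2. While $\delta>1$, halve $\delta$ and then perform $n$ steps. A *step* replaces $\mathbf A$ by a minimizer of $F$ on $K\cap(\mathbf A+\{0,\delta\}^{n+1})$.
3. Return $\mathbf A-A_1\mathbf 1$.

We use the exchange inequality in the following form.

**Lemma 7.1.** *Let $\mathbf A,\mathbf B\in K$ and $\mathbf B-\mathbf A=\mathbf U+\mathbf V$, with $\mathbf U,\mathbf V$ similarly ordered. Then $\mathbf A+\mathbf U$ and $\mathbf A+\mathbf V$ lie in $K$. If $F(\mathbf A+\mathbf V)\ge F(\mathbf A)$, then $F(\mathbf A+\mathbf U)\le F(\mathbf B)$.*

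*Proof.* The numbers $U_i-U_1$ and $V_i-V_1$ do not have opposite signs. Adding just one of them to $A_i-A_1$ therefore gives a number between $A_i-A_1$ and $B_i-B_1$. This proves the first claim. The second follows from Lemma 6.1. □

Call $\mathbf A\in G_\delta$ *$k$-close in $G_\delta$* if some minimizer $\mathbf B$ of $F$ on $G_\delta$ satisfies $\mathbf A\le\mathbf B\le\mathbf A+k\delta\mathbf 1$. A $0$-close vector is itself a minimizer.

**Lemma 7.2 (Proximity).** *A minimizer $\mathbf A$ of $F$ on $G_{2\delta}$ is $n$-close in $G_\delta$.*

*Proof.* Let $\mathbf B$ minimize $F$ on $G_\delta$. By (2), we may assume that the least coordinate of $\mathbf B-\mathbf A$ is $0$. List the coordinates of $\mathbf B-\mathbf A$ in nondecreasing order. Split each of the $n$ consecutive gaps into a multiple of $2\delta$ and a remainder, which is $0$ or $\delta$. Starting from $0$, let $\mathbf U$ accumulate the remainders along the list, and let $\mathbf V$ accumulate the multiples of $2\delta$.

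These vectors are similarly ordered, their sum is $\mathbf B-\mathbf A$, and $\mathbf 0\le\mathbf U\le n\delta\mathbf 1$. By Lemma 7.1, $\mathbf A+\mathbf V\in G_{2\delta}$, so $F(\mathbf A+\mathbf V)\ge F(\mathbf A)$. By the same lemma, $\mathbf A+\mathbf U$ minimizes $F$ on $G_\delta$. □

**Lemma 7.3 (Descent).** *If $\mathbf A$ is $k$-close in $G_\delta$ for an integer $k\ge1$, then the result $\mathbf A'$ of one step is $(k-1)$-close in $G_\delta$.*

*Proof.* Let $\mathbf B$ be a minimizer on $G_\delta$ with $\mathbf A\le\mathbf B\le\mathbf A+k\delta\mathbf 1$. The coordinates of $\mathbf W=\mathbf B-\mathbf A'$ are multiples of $\delta$ in $[-\delta,k\delta]$. Put
$$U_i=\min\{W_i^+,(k-1)\delta\},\qquad V_i=W_i-U_i.$$
Both are nondecreasing functions of $W_i$, so $\mathbf U$ and $\mathbf V$ are similarly ordered.

If $W_i=-\delta$, then $V_i=-\delta$ and necessarily $A'_i=A_i+\delta$. If $W_i=k\delta$, then $V_i=\delta$ and necessarily $A'_i=A_i$. Otherwise $V_i=0$. Thus $\mathbf A'+\mathbf V$ lies in $\mathbf A+\{0,\delta\}^{n+1}$, and it lies in $K$ by Lemma 7.1. The choice of $\mathbf A'$ gives $F(\mathbf A'+\mathbf V)\ge F(\mathbf A')$. By Lemma 7.1, $\mathbf A'+\mathbf U$ minimizes $F$ on $G_\delta$. □

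**Theorem 7.1 (Minimization with a Cost Oracle).** *Assume (5). Over a box with sides at most $h$, the algorithm finds an integer minimizer of $F$ using at most $2n(1+\lfloor\log_2h\rfloor)$ submodular minimizations, each on at most $n$ elements. In particular, an optimal appointment vector can be found with a number of operations, and of evaluations of $F$ at integer vectors, that is polynomial in $n$ and $\log p_{\max}$.*

*Proof.* Initially $\delta>h$, so $G_\delta$ consists of $\boldsymbol\ell$ and its translates by multiples of $\delta\mathbf 1$. Thus $\mathbf A=\boldsymbol\ell$ minimizes $F$ on $G_\delta$. By Lemmas 7.2 and 7.3, each halving followed by $n$ steps restores this property. At the end $\delta=1$, so the output is the best integer point of the box. By Theorem 5.1 it is optimal in the box.

It remains to implement a step. Up to subtracting $\delta\mathbf 1$, its candidates are
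$$\begin{aligned}&\mathbf A+\delta\mathbf 1_X,&&X\subseteq\{i\ge2:A_i-A_1+\delta\le b_i\},\\&\mathbf A-\delta\mathbf 1_X,&&X\subseteq\{i\ge2:A_i-A_1-\delta\ge\ell_i\}.\end{aligned}$$
On each family the cost is a submodular function of $X$, by Theorem 6.1. A step therefore takes two submodular minimizations. For the last claim, use the box of Lemma 4.3, with $h=np_{\max}$. □

For independent durations, the oracle can be replaced by the convolution procedure of [1].

**Theorem 7.2 (Independent Durations).** *Suppose the durations are independent and their distributions are listed explicitly. Then $F$ can be evaluated at any integer vector in $O(n^2p_{\max}^2)$ time. If (5) also holds, an optimal appointment vector can be found in $O(n^8p_{\max}^2\log(2np_{\max}))$ time.*

*Proof.* By Lemma 4.1, $S_i-\max_{j\le i}A_j$ is an integer in $[0,np_{\max}]$. Also, $S_i$ is independent of $p_i$. One convolution, taking $O(np_{\max}^2)$ time, therefore gives the distribution of $C_i$ from that of $S_i$. Moving all the mass below $A_{i+1}$ to $A_{i+1}$ gives the distribution of $S_{i+1}$. After $n$ rounds, we obtain $F(\mathbf A)$ by taking expectations in (3).

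Theorem 7.1 calls for $O(n\log(2np_{\max}))$ submodular minimizations. Each takes $O(n^5\cdot n^2p_{\max}^2)$ time. □

For $p_{\max}\ge2$ we have $\log(2np_{\max})=O(n\log p_{\max})$. Theorem 7.2 thus implies the bound $O(n^9p_{\max}^2\log p_{\max})$, which completes the proof of all three parts.

## 8. Objective function with a due date

Begen and Queyranne also allow the last date to be prescribed. Let $D$ be an integer with $0\le D\le np_{\max}$, and put $F^D(A_1,\dots,A_n)=F(A_1,\dots,A_n,D)$. Fixing a date is a box constraint, so this case needs little extra work.

**Corollary 8.1.** *Subject to $A_1=0$, the function $F^D$ has an integer minimizer. Under (5), $F^D$ is $L^\natural$-convex and can be minimized within the bound of Theorem 7.1 with $h=2np_{\max}$. If the durations are also independent and explicitly given, the time bound of Theorem 7.2 applies.*

*Proof.* Repeat the proof of Lemma 4.3 with the thresholds $D+(k-1)p_{\max}$ for $k\le n$, lowering only $A_k,\dots,A_n$. After a move, job $k$ still starts no earlier than $D$. Hence $E_{k-1}$ and $T_n$ drop by $\varepsilon$, and no other earliness or tardiness changes.

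We may therefore restrict attention to the box with $\boldsymbol\ell=(0,\dots,0,D)$ and $\mathbf b=(0,h,\dots,h,D)$. Theorems 5.1 and 7.1 apply to this box, and $F$ is evaluated as in Theorem 7.2.

Finally, if $x_{n+1}=y_{n+1}=D$ in (6), then all four arguments have last coordinate $D$. So $F^D$ inherits (6) from $F$. □

**Remark 8.1.** In [1, §9], no-shows and certain emergency jobs are modeled by changing the duration distributions. The new durations are still bounded nonnegative integers, so the results above cover those models.

## 9. Conclusion

Once the cost is written in terms of start times, the theorem of Begen and Queyranne rests on two properties of a maximum. A maximum commutes with rounding, which gives integrality for all nonnegative cost rates. It also satisfies the exchange inequality, which under condition (5) gives L-convexity and the correctness of the algorithm. The only role of α-monotonicity is to make the coefficients $c_i$ in (3) nonnegative.
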